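# When local MDI importances agree with SHAP values and when they are their opposite

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Mean Decrease of Impurity (MDI) importances have been observed to correlate strongly with the SHAP values of the predicted class, except on a small group of instances. We determine this correlation for binary outputs driven by an additive score of many weak independent inputs. For totally randomized trees, the two vectors become collinear. Their correlation tends to $+1$ for balanced classes and on majority-class predictions. On predictions of a rare class, it tends to $-1$, even without label noise. The reversal persists up to a score asymptotic to $\Lambda/H$, where $H$ is the impurity of the output and $\Lambda$ is explicit. Only a fraction $\exp(-(\Lambda^2+o(1))/(2H^2))$ of rare-class predictions escape it. On average, the reversal occurs under every rule for choosing split variables. We also find the exact reversal region for naive Bayes distributions and give an example with five binary inputs.

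## 1 Motivation

A forest can be explained at a given instance by distributing either its prediction or its reduction of uncertainty among the inputs. SHAP values do the former (Lundberg and Lee, 2017; Lundberg et al., 2020). The local MDI importances of Sutera et al. (2021) do the latter, and are Shapley values as well when the trees are totally randomized.

The two underlying games are different, yet Sutera et al. found mean Pearson correlations of at least 0.88 between local MDI and the SHAP values of the predicted class on six datasets. They also found that this agreement fails on roughly 1% to 10% of instances. They suggested that SHAP's focus on a single class might be responsible, and left the matter open.

We ask whether the disagreement can be systematic. **Can local MDI penalize precisely the inputs that support a correct prediction, and reward those that oppose it?** This seems unlikely when the inputs determine the output, since both measures then distribute a positive total that leads to certainty about the same class. We show that it is nevertheless the typical behaviour on a rare class in linear threshold, probit and logistic models.

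We first prove that the two measures are asymptotically collinear and identify cases where they agree (Section 3). We then find the sharp extent of the reversal, and examine arbitrary splitting rules and dependent inputs (Section 4). Section 5 relates these results to earlier work, and Section 6 gives a finite example. All proofs are in Appendix A.

## 2 Background

The inputs $X=(X_1,\dots,X_p)$ are categorical and the output is $Y\in\{0,1\}$. We write $\xi$ for a standard normal variable, $\varphi$ and $\Phi$ for its density and distribution function, and $\|\cdot\|$ for the Euclidean norm.

**Trees and local MDI.** We use the asymptotic categorical setting of Louppe et al. (2013) and Sutera et al. (2021). A split has one child per value of its variable, trees are fully developed, and node probabilities are exact. Splitting a pure node changes no score, so we may assume that every path tests all inputs. The impurity is either the entropy or the Gini index:
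$$i(v)=-v\log v-(1-v)\log(1-v),\qquad\text{or}\qquad i(v)=2v(1-v).$$

Let $m_1,\dots,m_p$ be the order in which a tree tests the inputs of an instance $x$. Let $P_k$ be the probability of $Y=1$ given the first $k$ tested values. The local MDI of $X_{m_k}$ in that tree is $i(P_{k-1})-i(P_k)$.

Averaging over a forest gives a vector $\mathrm{Imp}(x)\in\mathbb R^p$. For infinitely many totally randomized trees, the order is uniform and we write $\mathrm{Imp}_\infty(x)$. This vector is the Shapley value of the local impurity-reduction game (Sutera et al., 2021).

**SHAP values.** Let $\mathrm{Shap}_1(x)$ be the Shapley value of the game
$$S\mapsto P(Y=1\mid X_S=x_S)-P(Y=1).$$
It averages the path contributions $P_k-P_{k-1}$ of Saabas (2014) over uniform orders. The SHAP vector of the predicted class, $\mathrm{Shap}(x)$, equals $\mathrm{Shap}_1(x)$ if the Bayes prediction is 1 and $-\mathrm{Shap}_1(x)$ otherwise. With independent inputs, the conditional, interventional and path-dependent games coincide, so TreeSHAP returns this vector for all the forests above.

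We denote by $\mathrm{corr}(x)$ the Pearson correlation between the coordinates of $\mathrm{Imp}_\infty(x)$ and $\mathrm{Shap}(x)$, with value zero if either vector is constant.

**Additive models with weak inputs.** Except in Section 4.3, the inputs are independent and
$$Y=\mathbf 1\{Z+\varepsilon>b\},\qquad Z=\sum_{m=1}^p a_m(X_m). \tag{1}$$
The input laws and the effects $a_m$ may depend on $p$, subject to
$$\mathbb E\,a_m(X_m)=0,\qquad \sum_m\operatorname{Var}a_m(X_m)=1,\qquad |a_m|\le\delta_p\to0.$$
The threshold $b\ge0$ is fixed as $p\to\infty$. The noise $\varepsilon$ is independent of $X$ and has a fixed symmetric law. Zero, Gaussian and logistic noise give the threshold, probit and logistic models.

We write $a(x)=(a_m(x_m))_m$ and $q(z)=P(z+\varepsilon>b)$. The Bayes prediction is $\mathbf 1\{Z>b\}$. Accordingly, we set $s(z)=1$ for $z>b$ and $s(z)=-1$ otherwise. The classes are asymptotically balanced if $b=0$, and class 1 is rare if $b$ is large.

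## 3 Local MDI importances and SHAP values are collinear

### 3.1 The limit of totally randomized trees

Suppose that the revealed inputs carry a fraction $t$ of the variance of $Z$ and that their effects sum to $w$. The class probability and the impurity are then approximately
$$M(t,w)=\mathbb E\,q(w+\sqrt{1-t}\,\xi),\qquad u(t,w)=i(M(t,w)).$$
For an instance of score $z$, revealing the inputs in random order produces approximately a Brownian bridge from 0 to $z$. We therefore define
$$
\begin{aligned}
A(z)&=-\int_0^1\mathbb E\,\partial_wu\big(t,tz+\sqrt{t(1-t)}\,\xi\big)\,dt,\\
B(z)&=\int_0^1\mathbb E\,\partial_wM\big(t,tz+\sqrt{t(1-t)}\,\xi\big)\,dt.
\end{aligned}\tag{2}
$$

**Theorem 1 (Collinearity).** *The functions $A$ and $B$ are bounded and continuous, and $B>0$. As $p\to\infty$,*
$$\mathbb E\|\mathrm{Imp}_\infty(X)-A(Z)a(X)\|^2\to0,\qquad \mathbb E\|\mathrm{Shap}_1(X)-B(Z)a(X)\|^2\to0.$$
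*For every open interval $I$ on which $A$ has no zero,*
$$\big(\mathrm{corr}(X)-s(Z)\operatorname{sign}A(Z)\big)\mathbf 1\{Z\in I\}\to0\quad\text{in probability.}$$

The proof linearizes the impurity decreases along a path, uniformly over all trees. The comparison is thereby reduced to the sign of one function, which depends on neither the input laws nor the individual effects.

### 3.2 When the two measures agree

**Theorem 2 (Balanced and majority classes).**

1. *If $b=0$, then $A(z)$ has the sign of $z$, and $\mathrm{corr}(X)\to1$ in probability.*
2. *If $b>0$, then $A<0$ on $(-\infty,b+c)$ for some $c>0$. In the sense of Theorem 1, the correlation tends to $1$ on $\{Z<b\}$ and to $-1$ on $\{b<Z<b+c\}$.*

Any imbalance thus creates a band of minority predictions on which the explanations are opposite.

## 4 On a rare class the two measures are opposite

### 4.1 A sharp threshold

We call the noise *regular* if it has a positive density and its distribution function $\Psi$ is $C^3$, with
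$$|\Psi^{(j)}|\le C\big(\Psi(1-\Psi)\big)^{3/4}\quad(j=1,2,3),\qquad \Psi(y)(1-\Psi(y))\le Ce^{-c|y|}$$
for some constants $C,c>0$. Gaussian and logistic noises of any scale are regular. Define
$$H=i(M(0,0)),\qquad \Lambda=-\frac12\int_{\mathbb R}i''(M(0,w))\,\big(\partial_wM(0,w)\big)^2\,dw.$$
Here $H$ is the limiting impurity of $Y$. For zero or regular noise, it decays at least exponentially in $b$. The constant $\Lambda>0$ does not depend on $b$.

**Theorem 3 (Reversal).** *Let the noise be zero or regular, and let $0<\zeta<\Lambda$. For all sufficiently large $b$,*
$$A(z)<0\ \text{ for all }z\le\frac{\Lambda-\zeta}{H},\qquad A(z)>0\ \text{ for all }z\ge\frac{\Lambda+\zeta}{H}.$$
*Consequently, for each $r\in(-1,1)$, the lower and upper limits as $p\to\infty$ of $P(\mathrm{corr}(X)>r\mid Z>b)$ are both of the form*
$$\exp\Big(-\frac{\Lambda^2+o(1)}{2H^2}\Big)\qquad(b\to\infty). \tag{3}$$

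Without noise, $\Lambda=1/\sqrt\pi$ for the Gini index, and for the entropy
$$\Lambda=\frac12\int\frac{\varphi^2}{\Phi(1-\Phi)}\approx0.903.$$
To give a sense of scale, a class of prevalence 1% begins at $b\approx2.33$ standard deviations. The leading-order entropy threshold $\Lambda/H$ is then about 16 standard deviations.

Below the threshold, local MDI is asymptotically a positive multiple of the SHAP vector of the *majority* class, whichever class is predicted. For equally weighted fair bits, symmetry leaves only two distinct scores per instance. On a typical rare prediction, every supporting input then has negative importance and every opposing input has positive importance.

The mechanism is as follows. A path leading to a rare prediction starts at low impurity, crosses a ridge of high impurity, and descends again. A supporting input is penalized if it is revealed during the ascent and rewarded if it is revealed during the descent. The ridge narrows as inputs are revealed, so the ascent weighs more. The proof quantifies this as
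$$zA(z)=H-\frac{\Lambda+o(1)}{z}\qquad(b\to\infty,\ z/b\to\infty).$$

This is compatible with efficiency, which requires the scores to sum to the impurity of $Y$ in the noiseless case. Corrections of order $1/p$ per input are negligible in Euclidean norm but contribute to that sum.

### 4.2 Arbitrary splitting rules

Random forests usually choose the best of $K>1$ candidate variables at each node. Neither this rule nor any other removes the reversal on average.

**Theorem 4 (Every forest).** *For any sequence of forests in the setting of Section 2, and any interval $I$,*
$$\mathbb E\big[\langle\mathrm{Imp}(X),\mathrm{Shap}(X)\rangle\,\mathbf 1\{Z\in I\}\big]\longrightarrow\int_I s(z)A(z)B(z)\varphi(z)\,dz.$$
*If the noise is zero or regular and $b$ is large enough, the limit for $I=(b,\infty)$ is strictly negative.*

The reason is that the revealed score of a random instance is a martingale, however the variables are selected. Indexed by its variance, it always converges to Brownian motion.

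### 4.3 Dependent inputs

Reversal also occurs when the inputs are independent only conditionally on $Y$. Assume that all probabilities are positive, and put
$$\lambda_m=\log\frac{P(X_m=x_m\mid Y=1)}{P(X_m=x_m\mid Y=0)}.$$
Let $\ell_0$ be the prior log-odds and $\ell=\ell_0+\sum_m\lambda_m$ the posterior log-odds. Here $\mathrm{Shap}$ refers to the conditional game of Section 2.

**Theorem 5 (Naive Bayes).**

1. *For every $p$, if $\ell=-\ell_0$, then $\mathrm{Imp}_\infty(x)=0$.*
2. *Consider a sequence of distributions and instances with $\ell_0$ fixed, $\max_m|\lambda_m|\to0$, $\sum_m\lambda_m^2\to\sigma^2\in(0,\infty)$, and $\ell\to\ell_1\in\mathbb R\setminus\{0,-\ell_0\}$. Then*
$$\mathrm{corr}(x)\to\operatorname{sign}\big(\ell_1(\ell_0+\ell_1)\big).$$

For a class of prevalence $\alpha<1/2$, reversal thus occurs exactly when its limiting posterior probability lies between $1/2$ and $1-\alpha$. At $1-\alpha$, all local importances vanish together, although every input with $\lambda_m\ne0$ is locally relevant in the sense of Sutera et al. (2021).

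## 5 Discussion and related works

The closest work is that of Sutera et al. (2021), whose comparison of local MDI with SHAP is conceptual and empirical. Our results give a mechanism for both of their observations, a high mean correlation and a small group of exceptions. We do not claim that it accounts for all exceptions in their datasets. Their main correlation figure uses absolute scores. Such a comparison cannot reveal the reversal, since Theorem 1 makes the absolute scores asymptotically proportional whenever $A(Z)\ne0$.

Watson et al. (2023) study the local entropy game and relate its marginal contributions to conditional independence. Koenen et al. (2026) develop multivariate entropy games and compare them with SHAP experimentally. Liang et al. (2026) benchmark local MDI and propose an alternative based on regularized linear models. Kumar and Chandran (2021) show that Shapley explanations depend on the scale of the model output. We know of no earlier result determining the correlation between local MDI and SHAP, or exhibiting its reversal on rare classes.

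Theorem 1 builds on classical ideas. Random arrival times and normal approximations of Shapley values appear in Owen (1972), and diagonal integrals in Aumann and Shapley (1974). Neyman (1982) proves proportionality to the weights in voting games with small players. Ancona et al. (2019) use Gaussian approximations for feature attribution. What we add is a linearization valid for all adaptive trees, and the analysis of the sign of $A$.

Decomposing global MDI over instances does not itself force a reversal. The identity of Li et al. (2019) shows that global Gini MDI is also the mean of the Saabas vector multiplied by $2P(Y=1\mid X)-1$. For totally randomized trees, that product is always a nonnegative multiple of $\mathrm{Shap}(X)$.

## 6 Illustration

Let the inputs be $p$ independent fair bits, and let $Y=1$ when at most one of them is zero. At each node the untested inputs are exchangeable. With uniform tie-breaking, every value of $K$ therefore gives $\mathrm{Imp}_\infty$. A learning sample that lists each input vector once realizes this distribution exactly.

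Take an instance with exactly one zero. For any game $v$, the Shapley values of players $j$ and $m$ differ by
$$\sum_{S\not\ni j,m}\frac{|S|!\,(p-2-|S|)!}{(p-1)!}\big(v(S\cup\{j\})-v(S\cup\{m\})\big).$$
With $n$ inputs unrevealed, the probability of class 1 is $2^{-n}$ if the zero has been seen, and $(n+1)2^{-n}$ otherwise. The score of a one minus the score of the zero is therefore
$$\frac1{p-1}\sum_{n=1}^{p-1}n2^{-n}>0$$
for SHAP, and
$$\frac1{p-1}\sum_{n=1}^{p-1}\Big[i(2^{-n})-i\big((n+1)2^{-n}\big)\Big]$$
for local MDI.

The first four terms of the last sum total $i(1/8)+i(1/16)-i(5/16)$. This is $-3/32$ for the Gini index and about $-0.015$ bits for the entropy. Later terms are negative because $2^{-n}<(n+1)2^{-n}<1/2$.

Hence, **for every $p\ge5$, the correlation is exactly $-1$ on $p$ of the $p+1$ instances of the rare class.** For $p=6$, the scores are:

| Input | SHAP, predicted class | Local MDI (bits) |
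|---|---:|---:|
| Each of the five ones | $0.208$ | $0.066$ |
| The zero | $-0.148$ | $0.168$ |

The only input that opposes the prediction receives the largest local MDI.

## 7 Conclusion

In additive models with many weak inputs, local MDI and SHAP values are asymptotically collinear, and class imbalance governs their relative orientation. On all but a very small fraction of rare-class predictions, they are opposite. The sign of a local MDI score should therefore not be read as support for the predicted class.

Our results concern exact node probabilities and exhaustive splits, and Theorem 3 lets $p$ grow before $b$. It confines all sign changes of $A$ to a window $(1+o(1))\Lambda/H$, without proving that there is only one. Finite-sample guarantees, scores with interactions and multiclass outputs remain to be studied.

## A Proofs

Positive constants $C,c$ may change from line to line. They never depend on $p$ or on the tree. We write $\delta=\delta_p$.

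### A.1 Preliminary lemmas

Let $F$ be either $i$ or $v\mapsto1-v$. It is continuous and concave, with values in $[0,1]$. Put $g=F\circ M$, and let $A_F$ be the first integral in (2) with $g$ in place of $u$. The two choices give $A_F=A$ and $A_F=B$.

**Lemma 1.** *For $t<1$,*
$$|\partial_wg|\le C(1-t)^{-1/2},\qquad |\partial_w^2g|+|\partial_tg|\le C(1-t)^{-1}.$$

*Proof.* For $t<1$, the function $M$ is smooth, takes values in $(0,1)$, and satisfies $\partial_tM=-\frac12\partial_w^2M$. Put $Q=q(w+\sqrt{1-t}\,\xi)$ and $\omega=M(1-M)$. Differentiating the Gaussian density gives
$$\partial_wM=\frac{\mathbb E[(Q-M)\xi]}{\sqrt{1-t}},\qquad \partial_w^2M=\frac{\mathbb E[(Q-M)(\xi^2-1)]}{1-t}.$$
Since $\operatorname{Var}Q\le\omega$, their absolute values are at most $\sqrt{\omega/(1-t)}$ and $\sqrt{2\omega}/(1-t)$. The chain rule concludes, using $|F'(M)|\le C\omega^{-1/2}$ and $|F''(M)|\le C\omega^{-1}$. ∎

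Fix a tree $T$ and follow the path of the random instance $X$. Let $\mathcal F_k$ be generated by the first $k$ tests and their outcomes. Define
$$W_k=\sum_{j\le k}a_{m_j}(X_{m_j}),\qquad t_k=\sum_{j\le k}\sigma_{m_j}^2,\qquad U_k=F(P_k),$$
where $\sigma_m^2=\operatorname{Var}a_m(X_m)$. We write $\Delta$ for the increment from $k-1$ to $k$.

Given $\mathcal F_k$, the untested inputs are independent with their original laws. Thus $W$ is a martingale with
$$|\Delta W_k|\le\delta,\qquad \mathbb E[(\Delta W_k)^2\mid\mathcal F_{k-1}]=\Delta t_k\le\delta^2,\qquad t_p=1.$$
By concavity of $F$, $U$ is a supermartingale. For a stopping time $\tau\le p$,
$$\sum_{k>\tau}(\Delta U_k)^2=(U_p-U_\tau)^2-2\sum_{k>\tau}(U_{k-1}-U_\tau)\Delta U_k.$$
Since $0\le U\le1$, taking expectations yields
$$\mathbb E\sum_{k>\tau}(\Delta U_k)^2\le3\,\mathbb E|U_p-U_\tau|. \tag{4}$$

For $0<\eta<1$, put $\gamma_\eta(t,w)=-\mathbf 1\{t\le1-\eta\}\,\partial_wg(t,w)$.

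**Lemma 2 (Linearization along any tree).**
$$\lim_{\eta\to0}\ \limsup_{p\to\infty}\ \sup_T\ \mathbb E\sum_{k=1}^p\big(U_{k-1}-U_k-\gamma_\eta(t_{k-1},W_{k-1})\Delta W_k\big)^2=0.$$

*Proof.* Let $\tau=\min\{k:t_k>1-\eta\}$. For large $p$ we have $t_\tau\le1-\eta/2$.

*Terms with $k\le\tau$.* Apply the Berry–Esseen inequality to the sum of the untested effects, conditionally on $\mathcal F_k$. Since $q$ is monotone with values in $[0,1]$,
$$|P_k-M(t_k,W_k)|\le C\delta/\sqrt\eta.$$
By uniform continuity of $F$, the differences $R_k=U_k-g(t_k,W_k)$ satisfy $|R_k|\le e_p$. Here $e_p\to0$ for fixed $\eta$, independently of $T$. Lemma 1 and Taylor's formula give
$$g(t_k,W_k)-g(t_{k-1},W_{k-1})=\partial_wg(t_{k-1},W_{k-1})\Delta W_k+r_k,$$
with $|r_k|\le C_\eta(\Delta t_k+(\Delta W_k)^2)$. The summand in the lemma is $(\Delta R_k+r_k)^2$, and
$$\mathbb E\sum_{k\le\tau}|r_k|\le2C_\eta,\qquad \mathbb E\sum_{k\le\tau}r_k^2\le4C_\eta^2\delta^2.$$
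As $U$ is a supermartingale in $[0,1]$ and $W$ is a martingale,
$$\mathbb E\sum_{k\le\tau}\big|\mathbb E[\Delta R_k\mid\mathcal F_{k-1}]\big|\le1+2C_\eta.$$
It follows that
$$\mathbb E\sum_{k\le\tau}(\Delta R_k)^2=\mathbb E\Big[R_\tau^2-R_0^2-2\sum_{k\le\tau}R_{k-1}\Delta R_k\Big]\le e_p^2+2e_p(1+2C_\eta)\to0.$$

*Terms with $k>\tau$.* Here $\gamma_\eta=0$. By (4) and uniform continuity of $F$, it suffices to make $\mathbb E|P_p-P_\tau|$ small. We have $P_p=q(Z)$, $P_\tau=\mathbb E[q(Z)\mid\mathcal F_\tau]$ and $\mathbb E(Z-W_\tau)^2\le\eta$. For $\kappa>0$,
$$
\begin{aligned}
\tfrac12\mathbb E|P_p-P_\tau|&\le\mathbb E|q(Z)-q(W_\tau)|\\
&\le\eta/\kappa^2+\mathbb E[q(Z+\kappa)-q(Z-\kappa)]\\
&\le\eta/\kappa^2+\kappa+C\delta.
\end{aligned}
$$
The last step is Berry–Esseen for $Z$, conditionally on $\varepsilon$. Take $\kappa=\eta^{1/3}$. ∎

**Lemma 3.** *Let $(c_j)_{j\le p}$ be deterministic arrays with $\max_j|c_j|\to0$, $\sum_jc_j\to z$ and $\sum_jc_j^2\to\sigma^2$. Order the indices by independent uniform arrival times, and choose any index $m=m(p)$. Given that $m$ arrives at time $t$, the sum of the $c_j$ over its predecessors converges in law to $tz+\sigma\sqrt{t(1-t)}\,\xi$.*

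*Proof.* The other indices precede $m$ independently with probability $t$. Apply Lindeberg's theorem, or Chebyshev's inequality if the limiting variance is zero. ∎

**Lemma 4.** *Let $f$ be odd, positive on $(0,\infty)$ and polynomially bounded. For $\sigma\ge0$, $\mathbb Ef(\mu+\sigma\xi)$ has the sign of $\mu$.*

*Proof.* The case $\sigma=0$ is immediate. Otherwise, pair $y>0$ with $-y$. The normal densities at these two points differ by a quantity that has the sign of $\mu$. ∎

### A.2 Proof of Theorem 1

Lemma 1 and dominated convergence show that $A_F$ is bounded and continuous. We have $B>0$ because $\partial_wM>0$ for $t<1$. Let $A_{F,\eta}$ be the integral defining $A_F$, restricted to $[0,1-\eta]$. It is continuous, and $|A_F-A_{F,\eta}|\le C\sqrt\eta$.

Let $c_{m,\eta}(x)$ be the average over uniform orders of $\gamma_\eta(t_{k-1},W_{k-1})$, where $k$ is the position of $m$. Consider any sequence of instances with $Z\to z$ and $\|a\|^2\to1$. Lemma 3, applied to $(a_j(x_j))_j$ and to $(\sigma_j^2)_j$, gives $c_{m,\eta}(x)\to A_{F,\eta}(z)$ for every choice of $m=m(p)$.

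For a random instance, $Z$ is tight and $\mathbb E(\|a\|^2-1)^2\le\delta^2$. A subsequence argument therefore gives
$$\max_m|c_{m,\eta}(X)-A_{F,\eta}(Z)|\to0\quad\text{in probability.}$$
This maximum is bounded and $\|a\|^2$ is uniformly integrable, so
$$\mathbb E\sum_m a_m(X_m)^2\big(c_{m,\eta}(X)-A_{F,\eta}(Z)\big)^2\to0.$$

Averaging the path scores $U_{k-1}-U_k$ over totally randomized trees gives $\mathrm{Imp}_\infty$ or $\mathrm{Shap}_1$, according to $F$. By Jensen's inequality, the mean squared distance from this vector to $(a_mc_{m,\eta})_m$ is at most the supremum in Lemma 2. Letting $p\to\infty$ and then $\eta\to0$ proves both limits.

Finally, centering the coordinates of a vector is a contraction, and the centered version of $a$ has squared norm $\|a\|^2-Z^2/p\to1$ in probability. On compact subintervals of $I$, both $|A|$ and $B$ are bounded away from zero, which gives the correlation limit there. Since $Z$ converges in law to $\xi$, the limit extends to $I$. ∎

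### A.3 Proof of Theorem 2

For $t<1$, symmetry of the noise gives $M(t,b+y)=1-M(t,b-y)$. Hence $y\mapsto-\partial_wu(t,b+y)$ is odd and positive for $y>0$. By Lemma 4, the contribution of time $t$ to $A(z)$ has the sign of $tz-b$.

If $b=0$, this is the sign of $z$ for all $0<t<1$. If $b>0$ and $z\le b$, it is negative for all $t<1$. Continuity of $A$ and Theorem 1 complete the proof. ∎

### A.4 Proof of Theorem 3

In this section constants are also independent of $b$ and $z$. We prove two estimates:
$$zA(z)\le H-c/z\qquad\text{for large }b\text{ and all }z>b, \tag{5}$$
$$zA(z)=H-(\Lambda+o(1))/z\qquad\text{as }b\to\infty,\ z/b\to\infty. \tag{6}$$

They imply the theorem as follows. Theorem 2 handles $z\le b$, and (5) gives $A(z)<0$ for $b<z<c/H$. Since $bH\to0$, estimate (6) holds uniformly over $z\ge c/H$, where it reads $z^2A(z)=zH-\Lambda+o(1)$. This gives the stated signs. By Theorem 1, the lower and upper limiting probabilities lie between the two numbers
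$$\frac{1-\Phi((\Lambda\pm\zeta)/H)}{1-\Phi(b)}.$$
As $b^2=o(H^{-2})$ and $\zeta$ is arbitrary, (3) follows.

**Zero noise.** Here $M(t,w)=\Phi((w-b)/\sqrt{1-t})$.

*Step 1: two positive functions.* Put
$$G(y)=-i'(\Phi(y)),\qquad LG(y)=yG'(y)-G''(y).$$
Both functions are odd and positive on $(0,\infty)$. For the Gini index, $G=4\Phi-2$ and $LG=8y\varphi$.

For the entropy, $G=\log(\Phi/(1-\Phi))$. The function $\chi=\varphi/(1-\Phi)$ satisfies
$$\chi'(y)=\chi(y)(\chi(y)-y)=1-\operatorname{Var}(\xi\mid\xi>y)<1.$$
Since $G'(y)=\chi(y)+\chi(-y)$, we obtain
$$LG(y)=G'(y)\big(2y-\chi(y)+\chi(-y)\big)>0\qquad(y>0).$$
In both cases, $G$, $G'$ and $G''$ are polynomially bounded.

*Step 2: a change of variable.* Define
$$Q_tf(y)=\mathbb Ef\Big(\frac{y+\sqrt t\,\xi}{\sqrt{1+t}}\Big).$$
We have $-\partial_wu=(G\varphi)\big((w-b)/\sqrt{1-t}\big)/\sqrt{1-t}$. In (2), the argument of $G\varphi$ is normal with mean $(tz-b)/\sqrt{1-t}$ and variance $t$. Completing the square gives
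$$A(z)=\int_0^1\varphi(y_t)\,Q_tG(y_t)\,\frac{dt}{\sqrt{1-t^2}},\qquad y_t=\frac{tz-b}{\sqrt{1-t^2}}.$$

Let $z>b$ and $\rho(y)=\sqrt{y^2+z^2-b^2}$. Direct calculation shows that
$$\rho(y_t)=\frac{z-bt}{\sqrt{1-t^2}},\qquad \frac{dy_t}{dt}=\frac{\rho(y_t)}{1-t^2}.$$
Thus $y_t$ increases from $-b$ to $\infty$. Its inverse is $t=\sin\theta(y)$, where
$$\theta(y)=\arctan\frac yz+\arcsin\frac b{\sqrt{z^2+y^2}}.$$
With $J(\theta,y)=\cos\theta\;Q_{\sin\theta}G(y)$, which is odd in $y$, we get
$$A(z)=\int_{-b}^\infty\frac{\varphi(y)}{\rho(y)}\,J(\theta(y),y)\,dy. \tag{7}$$

*Step 3: pairing $y$ with $-y$.* Gaussian integration by parts gives $\partial_tQ_tG=-Q_tLG/(2(1+t))$. Hence, for $t=\sin\theta$,
$$j(t,y):=-\partial_\theta J(\theta,y)=Q_t\Big[tG+\frac{1-t}2LG\Big](y).$$
The function $j$ is continuous and polynomially bounded in $y$, uniformly over $t\in[0,1]$. By Step 1 and Lemma 4, it is positive for $y>0$. Equation (7) becomes $zA(z)=I_+-I_-$, with
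$$I_+=\int_b^\infty\frac{z\varphi(y)}{\rho(y)}J(\theta(y),y)\,dy,\qquad I_-=\int_0^b\frac{z\varphi(y)}{\rho(y)}\int_{\theta(-y)}^{\theta(y)}j(\sin\theta,y)\,d\theta\,dy.$$

*Step 4: estimates.* For $y\ge b$ we have $\rho(y)\ge z$ and $0\le J(\theta,y)\le J(0,y)=G(y)$. Therefore
$$I_+\le\int_b^\infty\varphi G=i(\Phi(b))=H.$$
For $0\le y\le b$ we have $\rho(y)\le z$ and
$$\theta(y)-\theta(-y)=2\arctan(y/z)\ge y/z.$$
If $b\ge1$, restricting $I_-$ to $y\in[1/2,1]$ gives $I_-\ge c/z$. This proves (5).

For $y\ge b$ we also have $\theta(y)\le3y/z$ and $1-z/\rho(y)\le y/z$. Consequently,
$$0\le H-I_+\le\frac Cz\int_b^\infty(1+y)^C\varphi(y)\,dy=o(1/z).$$
Now let $b\to\infty$ and $z/b\to\infty$. Uniformly over $y\in[0,b]$, we have $z/\rho(y)\to1$ and $\theta(\pm y)\to0$. Also, $2z\arctan(y/z)$ is at most $2y$ and tends to $2y$. Dominated convergence and the identity $\varphi\,LG=-(\varphi G')'$ give
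$$zI_-\to\int_0^\infty y\,\varphi\,LG=\int_0^\infty\varphi G'=-\frac12\int_{\mathbb R}i''(\Phi)\varphi^2=\Lambda.$$
This proves (6).

**Regular noise.** Put $\omega=M(1-M)$ and $D=-\frac12i''(M)(\partial_wM)^2>0$. The function $v\mapsto(v(1-v))^{3/4}$ is concave, so Jensen's inequality gives $|\partial_w^kM|\le C\omega^{3/4}$ for $k=1,2,3$. Gaussian averaging preserves exponential tails, so $\omega\le Ce^{-c|w-b|}$. Both bounds hold for all $t\in[0,1]$. Moreover,
$$i(M)\le C\omega^{1/2},\quad |i'(M)|\le C\omega^{-1/2},\quad |i''(M)|\le C\omega^{-1},\quad |i'''(M)|\le C\omega^{-2}.$$
It follows that $u$, its first three $w$-derivatives, $D$ and $\partial_wD$ are continuous and bounded by $C\omega^{1/4}\le Ce^{-c|w-b|}$.

Define
$$\bar u(t,y)=\mathbb E\,u\big(t,b+y+\sqrt{t(1-t)}\,\xi\big),$$
and define $\bar D$ likewise. These functions do not depend on $b$, and they inherit the exponential bounds. From $\partial_tu=-\frac12\partial_w^2u-D$ we get
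$$\partial_t\bar u=-\bar D-t\,\partial_y^2\bar u.$$
In particular, $|\partial_t\partial_y\bar u|\le Ce^{-c|y|}$. Along the line $y=tz-b$,
$$\frac d{dt}\Big[\bar u+\frac tz\,\partial_y\bar u\Big]=z\,\partial_y\bar u-\bar D+\frac{\partial_y\bar u+t\,\partial_t\partial_y\bar u}{z}.$$

Integrate over $[0,1]$. The first term on the right gives $-zA(z)$. The last gives $O(z^{-2})$, by the exponential bounds and $dt=dy/z$. The left side gives
$$u(1,z)+z^{-1}\partial_wu(1,z)-H=u(1,z+1/z)-H+O(z^{-2}).$$
Therefore
$$zA(z)=H-\frac1z\int_{-b}^{z-b}\bar D\Big(\frac{b+y}z,\,y\Big)\,dy-u(1,z+1/z)+O(z^{-2}).$$

For $z>b\ge1$, the integral is at least the minimum of $\bar D$ on $[0,1]\times[-1,0]$, which is positive. Since $u\ge0$, this proves (5) for large $b$.

If $b\to\infty$ and $z/b\to\infty$, dominated convergence shows that the integral tends to $\int\bar D(0,y)\,dy=\Lambda$. Also $u(1,z+1/z)\le Ce^{-cz}$. This proves (6). ∎

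### A.5 Proof of Theorem 4

It suffices to prove the limit along every sequence of single trees. The convergence is then uniform over trees and passes to forests by linearity.

Take $F=i$ and $f=\mathbf 1_I\,sB$. This function is bounded and has finitely many discontinuities. By (4), $\mathbb E\|\mathrm{Imp}(X)\|^2\le3$. Theorem 1 and Cauchy–Schwarz thus reduce the expectation in the theorem, up to $o(1)$, to
$$\mathbb E\Big[f(Z)\sum_k(U_{k-1}-U_k)\Delta W_k\Big].$$
By Lemma 2, we may replace the sum by $\sum_k\gamma_\eta(t_{k-1},W_{k-1})(\Delta W_k)^2$, with an error that vanishes as $p\to\infty$ and then $\eta\to0$. We may further replace $(\Delta W_k)^2$ by $\Delta t_k$. The resulting difference is a martingale sum with second moment at most $C_\eta\delta^2$.

We use the following form of the martingale invariance principle (see Durrett and Resnick, 1978). If martingale increments are bounded by $\delta_p\to0$ and their conditional variances $\Delta t_k$ sum to 1, then the polygon through the points $(t_k,W_k)$ converges in law in $C[0,1]$ to a standard Brownian motion $\beta$.

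Our sum is now a bounded Riemann sum along this polygon, with mesh at most $\delta^2$. The expectation therefore converges to
$$\mathbb E\Big[-f(\beta_1)\int_0^{1-\eta}\partial_wu(t,\beta_t)\,dt\Big]=\int f\,A_{i,\eta}\,\varphi,$$
where we conditioned on $\beta_1$. Letting $\eta\to0$ proves the limit.

For the last claim, $B(z)$ is the integral over $t$ of the density of $\varepsilon+\sqrt{1-t^2}\,\xi$ at $b-tz$. Restricting to $t\le1/2$ shows that $B(z)\ge e^{-Cb^2}$ on $(b,b+1)$ for large $b$. On the same interval, (5) gives $A(z)\le-c/b^2$. This interval thus contributes at most $-e^{-Cb^2}$ to $\int_b^\infty AB\varphi$.

The bounds of Lemma 1 do not depend on $b$. By Theorem 3, the positive part of the integrand therefore contributes at most $C(1-\Phi(\Lambda/(2H)))$. This is $o(e^{-Cb^2})$ because $bH\to0$. ∎

### A.6 Proof of Theorem 5

Let $h(y)=i(1/(1+e^{-y}))$. This function is even, has bounded first and second derivatives, and satisfies $h'<0$ on $(0,\infty)$. Let $\lambda_S$ be the sum of the $\lambda_j$ over the predecessors $S$ of $m$ in a uniform order. Then
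$$\mathrm{Imp}_\infty(x)_m=\mathbb E\big[h(\ell_0+\lambda_S)-h(\ell_0+\lambda_S+\lambda_m)\big].$$

If $\ell=-\ell_0$, reversing the order replaces the two arguments by $-(\ell_0+\lambda_S+\lambda_m)$ and $-(\ell_0+\lambda_S)$. The bracket changes sign, which proves part 1.

For part 2, Taylor's formula and Lemma 3 give
$$\|\mathrm{Imp}_\infty(x)-\tilde A\lambda\|\to0,\qquad \tilde A=-\int h'(y)\,\nu(y)\,dy.$$
Here $\nu$ is the density of $\ell_0+t(\ell_1-\ell_0)+\sigma\sqrt{t(1-t)}\,\xi$, with $t$ uniform on $[0,1]$. The same argument, applied to the increasing logistic function, gives $\|\mathrm{Shap}_1(x)-\tilde B\lambda\|\to0$ with $\tilde B>0$.

Let $n_t$ be the centered normal density of variance $t$. We use the classical identity
$$\int_0^1n_t(c_1)\,n_{1-t}(c_2)\,dt=1-\Phi(|c_1|+|c_2|).$$
Indeed, $t\mapsto n_t(c)$ has Laplace transform $e^{-|c|\sqrt{2\mu}}/\sqrt{2\mu}$, and $t\mapsto1-\Phi(d/\sqrt t)$ has transform $e^{-d\sqrt{2\mu}}/(2\mu)$.

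Writing the bridge density as a normalized product of two such kernels shows that $\nu(y)$ is proportional to
$$1-\Phi\Big(\frac{|y-\ell_0|+|y-\ell_1|}{\sigma}\Big).$$
The numerator equals $\max\{|\ell_1-\ell_0|,\ |2y-\ell_0-\ell_1|\}$. For $y>0$, the difference $\nu(y)-\nu(-y)$ is therefore zero or has the sign of $\ell_0+\ell_1$, and it is nonzero for large $y$. Hence
$$\tilde A=\int_0^\infty(-h'(y))\big(\nu(y)-\nu(-y)\big)\,dy$$
has the sign of $\ell_0+\ell_1$.

For large $p$, $\mathrm{Shap}=\operatorname{sign}(\ell_1)\,\mathrm{Shap}_1$. Centering is negligible as in Section A.2, and part 2 follows. ∎
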